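# When Do Rademacher Tensor Train Projections Vanish? A Sharp Threshold at Rank $\sqrt{\log_2 N}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor train (TT) random projections with Gaussian and with Rademacher cores satisfy the same known variance and embedding bounds. However, only the Rademacher map can send a fixed nonzero tensor to zero with positive probability. We determine when this happens. For order $N$ and rank $R$, the worst-case probability that a row annihilates its input is

$$R^{-(1/2+o(1))(N-1)}+2^{-(1+o(1))R}+N\,2^{-(1+o(1))R^2},$$

as long as this quantity is small. The Rademacher projection therefore has a sharp threshold at $R=\sqrt{\log_2N}$. Above it, one row detects any given nonzero tensor with high probability. Below it, polynomially many rows all miss a tensor of rank one. Above the threshold, we also bound the size of a measurement from below at the Gaussian rate. As a consequence of the analysis, for even $R$, a product of independent $R\times R$ sign matrices first becomes zero after $2^{(1+o(1))R^2}$ factors.

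## 1 Introduction

The tensor train decomposition [1] represents a tensor of order $N$ by $N$ small cores, which makes it possible to compute with tensors that are too large to store. Rakhshan and Rabusseau [2] used it to build a random projection (RP) whose rows are tensor trains with Gaussian cores. Recent work shows that Gaussian tensor trains of rank $R\gtrsim N$ also yield subspace injections and trace estimators [3, 4, 5]. In [6], Rakhshan and Rabusseau replaced the Gaussian entries by random signs and recovered the bounds of [2].

Those bounds do not detect a basic difference between the two maps. A Gaussian row has nonzero inner product with a fixed nonzero tensor almost surely, whatever its rank. This property underlies zero testing and exact range finding, and it fails for signs. We ask how large the rank must be to restore it.

For $R=1$, Meyer, Swartworth and Woodruff [7] showed that zero testing with signs takes $\Theta(2^N)$ queries. For general $R$, the variance bound of [6] and the Paley–Zygmund inequality give a constant detection probability when $R\gtrsim N$. A union bound over the cores improves this to $R\gtrsim\log N$, since a sign matrix annihilates a fixed nonzero vector with probability at most $2^{-R}$. The same scale appears for products of random matrices. Nguyen [8] observed that a product of sign matrices of even size eventually vanishes, and controlled its Lyapunov exponents for a number of factors subexponential in $R$. Tikhomirov's theorem [9] shows that the product stays invertible for $2^{(1-o(1))R}$ factors. Soon after that, singular factors do occur.

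We show that the correct scale is $2^{R^2}$. Our first result is a Littlewood–Offord inequality for tensor trains (Theorem 2). It holds for every input, order and mode size, and a single tensor of rank one attains all three of its exponents (Proposition 1). Our second result shows that nonzero measurements are not abnormally small. For $N$ up to $2^{(1-\varepsilon)R^2}$, they decay no faster than Gaussian measurements of a rank-one input (Theorem 8). These results concern the loss of the signal. They do not reduce the rank needed for constant distortion.

The main idea is that the partial contractions of the input lose their arithmetic structure, and that regaining it is very costly. We make this precise by showing that the concentration probability of a partial contraction, raised to a power close to $R$, decreases in expectation until it is nearly minimal.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The function $\log$ is the natural logarithm, and $\mathrm{Ent}$ is the binary entropy in bits. A *random sign* vector or matrix has independent entries, uniform in $\{\pm1\}$. For an event $E$, we write $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$.

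### 2.1 Tensor Train Random Projection

Let $N\ge2$, $R_0=R_N=1$ and $R_1=\dots=R_{N-1}=R$. The $n$-th core consists of slices $\mathbf G^n_i\in\mathbb R^{R_{n-1}\times R_n}$, $i\in[d_n]$. We write $\mathcal T\sim\mathrm{TT}_{\rm Rad}(R)$ if the slices are independent random sign matrices and

$$\mathcal T_{i_1,\dots,i_N}=R^{-(N-1)/2}\,\mathbf G^1_{i_1}\cdots\mathbf G^N_{i_N}.$$

The Rademacher RP of [6] is $f(\mathcal X)=k^{-1/2}(\langle\mathcal T_j,\mathcal X\rangle)_{j\in[k]}$, where the rows $\mathcal T_j\sim\mathrm{TT}_{\rm Rad}(R)$ are independent.

For $\mathcal X\in\mathbb R^{d_1\times\dots\times d_N}$, the *partial contraction* $\mathbf Y_n$ is the $R_n\times(d_{n+1}\cdots d_N)$ matrix whose column $(i_{n+1},\dots,i_N)$ is

$$\sum_{i_1,\dots,i_n}\mathcal X_{i_1,\dots,i_N}\,(\mathbf G^1_{i_1}\cdots\mathbf G^n_{i_n})^{\mathsf T}.$$

Fix indices $i_1^*,\dots,i_N^*$, and let $\mathbf v_n$ be column $(i^*_{n+1},\dots,i^*_N)$ of $\mathbf Y_n$. Then $\mathbf v_N=R^{(N-1)/2}\langle\mathcal T,\mathcal X\rangle$ and

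$$\mathbf v_n=\mathbf M_n\mathbf v_{n-1}+\mathbf s_n,\qquad \mathbf M_n=(\mathbf G^n_{i_n^*})^{\mathsf T},\tag{1}$$

where $\mathbf s_n$ depends only on the earlier cores and on the other slices of core $n$. Given the first $n-1$ cores, the rows of $\mathbf Y_n$ are independent and identically distributed.

### 2.2 Anti-concentration

For a vector $\mathbf v$ and a random sign vector $\boldsymbol\xi$ of the same length, let

$$\rho_\delta(\mathbf v)=\sup_y\mathbb P\big(y\le\langle\boldsymbol\xi,\mathbf v\rangle\le y+\delta\big),\qquad \rho(\mathbf v)=\rho_0(\mathbf v).$$

Flipping one sign shows that $\rho_\delta(\mathbf v)\le1/2$ when $\delta<2\|\mathbf v\|_\infty$. By Erdős' theorem [10], $\rho(\mathbf v)\le j^{-1/2}$ if $\mathbf v$ has at least $j$ nonzero coordinates.

A finitely supported real random variable is *$a$-spread* if it takes each value with probability at most $a$. By (1), given the first $n-1$ cores, the coordinates of $\mathbf v_n$ are independent and $\rho(\mathbf v_{n-1})$-spread.

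## 3 Vanishing of Rademacher Random Projections

### 3.1 Inputs Annihilated at Small Rank

We begin with the obstructions. Part (ii) applies an argument of [7] to the alphabet $\{\pm1\}^{R\times R}$. It shows that, for large modes, no other distribution on sign cores can improve the threshold.

**Proposition 1.**

(i) *Suppose all $d_n\ge2$, and let $\mathcal X_0=(\mathbf e_1-\mathbf e_2)\circ\dots\circ(\mathbf e_1-\mathbf e_2)$, where $\circ$ is the outer product. Then*

$$\mathbb P(\langle\mathcal T,\mathcal X_0\rangle=0)\ge\tfrac19R^{-(N-1)/2},\qquad \mathbb P(\langle\mathcal T,\mathcal X_0\rangle\ne0)\le(1-2^{-R})^2(1-2^{-R^2})^{N-2}.$$

(ii) *Suppose all $d_n\ge2^{R^2+1}$. For any joint distribution of $k$ rows of rank $R$ with core entries in $\{\pm1\}$, some $\mathcal X\neq0$ satisfies $\mathbb P(f(\mathcal X)\ne0)\le k\exp(-N2^{-R^2-1})$.*

*Proof.* (i) The inner product is a multiple of $\mathbf D^1\cdots\mathbf D^N$, where $\mathbf D^n=(\mathbf G^n_1-\mathbf G^n_2)/2$. It vanishes whenever one factor is zero, which gives the second bound.

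It also vanishes when $Z_1=Z_2$, where $Z_i=\mathbf D^1\cdots\mathbf D^{N-1}\mathbf G^N_i$. These variables are i.i.d. given the first $N-1$ cores, so Jensen's inequality gives $\mathbb P(Z_1=Z_2)\ge\sum_z\mathbb P(Z_1=z)^2$. The integer $Z_1$ is centered and has variance at most $\sigma^2:=R^{N-1}$. With probability at least $3/4$, it is one of the at most $5\sigma$ integers in $[-2\sigma,2\sigma]$. By Cauchy–Schwarz, the sum is at least $9/(80\sigma)\geq 1/(9\sigma)$.

(ii) Let $\mathcal X$ be the outer product of the vectors $\mathbf e_{i_n}-\mathbf e_{j_n}$, for independent uniformly random pairs $i_n\ne j_n$. A fixed core has at most $2^{R^2}$ distinct slices. Its two selected slices therefore agree with probability at least $2^{-R^2}-1/d_n\ge2^{-R^2-1}$. Take a union bound over the rows and average over $\mathcal X$. ∎

### 3.2 A Littlewood–Offord Inequality for Tensor Trains

Our main result shows that no input is substantially worse than $\mathcal X_0$.

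**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $C$ and $R_*$ with the following property. Let $R\ge R_*$, $N\ge2$ and $\mathcal T\sim\mathrm{TT}_{\rm Rad}(R)$. For every nonzero $\mathcal X\in\mathbb R^{d_1\times\dots\times d_N}$ and every $y\in\mathbb R$,*

- $\displaystyle\mathbb P(\langle\mathcal T,\mathcal X\rangle=y)\le\Big(\frac{C\log R}{R}\Big)^{(N-1)/2}+2^{-(1-\varepsilon)R}+N2^{-(1-\varepsilon)R^2}$,
- $\displaystyle\mathbb P(\langle\mathcal T,\mathcal X\rangle\ne y)\ge\tfrac13\exp\big(-N2^{-(1-\varepsilon)R^2}\big)$.

It suffices to fix $\varepsilon<1/10$ and prove the theorem with $3\varepsilon$ in place of $\varepsilon$. In the proofs, $R$ is large in terms of the fixed parameters, and

$$b=2^{-(1-\varepsilon)R},\qquad m=\lfloor(1-\varepsilon)R\rfloor,\qquad r=\lfloor(1-\varepsilon/2)R\rfloor.$$

The proof uses four lemmas. The first is an auxiliary rank estimate. Hunter, Kwan, Sauermann and Sawhney [11] proved that corank at least $\ell$ has probability at most $e^{-cR\ell}$. We need the constant $c=\log 2$ but can afford a subquadratic error, so we include a proof. It combines an energy bound of the kind studied in [12], Bourgain's device of passing to sums [13], and Kleitman–Winston counting [14]. Its second step is an analogue, for general bilinear forms, of a theorem of Rao and Yehudayoff [15].

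**Lemma 3.** *Fix $\eta>0$. For large $R$ and all $j\in[R]$, a random $R\times R$ sign matrix has rank at most $j$ with probability at most $2^{-R(R-j)+5\eta R^2}$.*

*Proof.* Choose an odd prime $p$ such that $\gamma:=\sqrt{3/p}\le2^{-1/\eta}$. Put $\kappa=\log_2p$, $1+\delta=p^{\eta/4}$ and $e_p(t)=e^{2\pi it/p}$. For a nonempty set $A\subseteq\{\pm1\}^j$ and $\theta\in\mathbb F_p^j$, let $\varphi_A(\theta)=\mathbb E_{x\in A}\,e_p(\langle\theta,x\rangle)$.

*Step 1. There is a multiple $q$ of $4$, depending only on $p$ and $\delta$, such that*

$$\mathbb E_\theta|\varphi_A(\theta)|^q\le(1+\delta)^j|A|^{-\kappa}.\tag{2}$$

Let $s=q/(q-\kappa)$. We first show that for large $q$ and all $z_1,z_2\in\mathbb C$,

$$\mathbb E_{\theta\in\mathbb F_p}|z_1e_p(\theta)+z_2e_p(-\theta)|^q\le(1+\delta)(|z_1|^s+|z_2|^s)^{q/s}.\tag{3}$$

Normalize so that $|z_1|=t$ and $|z_2|=1-t$. Since $q/s=\kappa/(s-1)$, Jensen's inequality bounds the right side from below by $(1+\delta)p^{-\mathrm{Ent}(t)}$. If this is at least $1$, then (3) holds.

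Otherwise $t(1-t)$ is bounded below in terms of $p$ and $\delta$. For all but at most one $\theta$, the angle between the two summands is at least $\pi/p$. The left side of (3) is thus at most

$$1/p+\big(1-2t(1-t)(1-\cos(\pi/p))\big)^{q/2}.$$

This is at most $(1+\delta)/p$ for large $q$, which proves (3). Since $1\le s\le q$, the $\ell^s\to L^q$ bound (3) tensorizes by Minkowski's inequality. Applying its $j$-th tensor power to $\mathbf 1_A/|A|$ gives (2).

*Step 2.* Let $\mathbf Q\in\mathrm{GL}_j(\mathbb F_p)$, and call $x,y\in\{\pm1\}^j$ *compatible* if $x^{\mathsf T}\mathbf Qy=\pm1$ in $\mathbb F_p$. Put $Z=2^{j+\eta R}$. *If $|A||B|\ge Z$, then at most a fraction $\gamma^2$ of the pairs in $A\times B$ are compatible.*

For $u\in\mathbb F_p\setminus\{0\}$, let $\beta=|\mathbb E_{x\in A,y\in B}\,e_p(ux^{\mathsf T}\mathbf Qy)|$. Let $\tilde y$ be the alternating sum of $q/2$ independent uniform elements of $B$. Two applications of Jensen's inequality give

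$$\beta^{q/2}\le\mathbb E_x|\varphi_B(u\mathbf Q^{\mathsf T}x)|^{q/2}=\mathbb E\,\varphi_A(u\mathbf Q\tilde y),\qquad \beta^{q^2/4}\le\mathbb E|\varphi_A(u\mathbf Q\tilde y)|^{q/2}.$$

By Parseval's identity, $\sum_z\mathbb P(\tilde y=z)^2=\mathbb E_\theta|\varphi_B(\theta)|^q$. Cauchy–Schwarz and (2) now yield

$$\beta^{q^2/2}\le p^j\,\mathbb E_\theta|\varphi_A|^q\,\mathbb E_\theta|\varphi_B|^q\le p^j(1+\delta)^{2j}Z^{-\kappa}\le p^{-\eta R/2}.$$

Hence $\beta\le1/(2p)$ for large $R$. By Fourier inversion, the compatible fraction is at most $3/p=\gamma^2$.

*Step 3.* For $0\le\ell\le R$, let $n_\ell(A,B)$ count the sequences $x_1,\dots,x_\ell\in A$, $y_1,\dots,y_\ell\in B$ in which every $x_i$ is compatible with every $y_{i'}$. We show by induction on $u\ge0$ that

$$|A||B|\le Z\gamma^{-u}\quad\Longrightarrow\quad n_\ell(A,B)\le(1+R4^R)^uZ^\ell.$$

This is clear if $\ell=0$ or $|A||B|\le Z$. Otherwise, let $B_x$ be the set of elements of $B$ compatible with $x$, and let $A'=\{x\in A:|B_x|>\gamma|B|\}$. Step 2 gives $|A'|\le\gamma|A|$. If some $x_i$ lies outside $A'$, record $i$, $x_i$ and $y_\ell$, and delete these two vectors. Thus

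$$n_\ell(A,B)\le n_\ell(A',B)+R4^R\max_{x\in A\setminus A'}n_{\ell-1}(A,B_x),$$

which completes the induction. For $A=B=\{\pm1\}^j$ we may take $u=\lceil\eta R\rceil$.

A sign matrix of rank $j$ over $\mathbb F_p$ is determined by the rows and columns through an invertible $j\times j$ submatrix. Indeed, if $\mathbf Q$ is the inverse of that submatrix, each remaining entry is $x^{\mathsf T}\mathbf Qy$, where $x$ and $y$ are the corresponding partial row and column. The number of such matrices is therefore at most

$$4^R\,2^{j^2}(1+R4^R)^{\lceil\eta R\rceil}Z^{R-j}\le2^{jR+4\eta R^2+5R}.$$

Rank over $\mathbb F_p$ is at most real rank, so summing over the ranks up to $j$ proves the lemma. ∎

In the next three lemmas, $\mathbf w\in\mathbb R^R$ has independent $a$-spread coordinates, where $b\le a\le1/2$. We first bound the tail of $\rho(\mathbf w)$ by double counting linear relations, in the spirit of [16, 17].

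**Lemma 4.** *For all $t\ge a$, $\ \mathbb P(\rho(\mathbf w)\ge t)\le5^R(a/t)^r$.*

*Proof.* Let $S(\mathbf w)\subseteq\{\pm1\}^R$ be a largest level set of $\boldsymbol\xi\mapsto\langle\boldsymbol\xi,\mathbf w\rangle$. Call $\mathbf w$ *degenerate* if a linear subspace of dimension at most $r$ contains at least half of $S(\mathbf w)$.

For a fixed matrix of rank $j$, all rows belong to $S(\mathbf w)$ with probability at most $a^{j-1}$. Indeed, the differences of the rows give $j-1$ independent linear equations for $\mathbf w$, and these determine $j-1$ coordinates from the others.

Let $\mathbf H$ be a random $R\times R$ sign matrix independent of $\mathbf w$. Given a nondegenerate $\mathbf w$ with $\rho(\mathbf w)\ge t$, the first $r+1$ rows of $\mathbf H$ are linearly independent elements of $S(\mathbf w)$ with probability at least $(t/2)^{r+1}$. Since $t\ge2^{-R}$,

$$\mathbb P(\rho(\mathbf w)\ge t,\ \mathbf w\text{ nondegenerate})\le(2/t)^{r+1}a^r\le4^R(a/t)^r.$$

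Given a degenerate $\mathbf w$ with $\rho(\mathbf w)\ge t$, with probability at least $(t/2)^R$ the matrix $\mathbf H$ has rank at most $r$ and all its rows lie in $S(\mathbf w)$. Apply Lemma 3 with $5\eta=\varepsilon^2/4$. Using $2^{-R}/a\le2^{-\varepsilon R}$ and $R-r\ge\varepsilon R/2$, we obtain

$$\begin{aligned}\mathbb P(\rho(\mathbf w)\ge t,\ \mathbf w\text{ degenerate})&\le(2/t)^R\sum_{j=1}^r2^{-R(R-j)+\varepsilon^2R^2/4}a^{j-1}\\&\le(a/t)^R\,R4^R\,2^{-\varepsilon^2R^2/4}\le(a/t)^r.\end{aligned}$$

Adding the two bounds proves the lemma. ∎

The factor $5^R$ prevents us from iterating Lemma 4. To offset it, we show that $\rho(\mathbf w)$ is much smaller than $a$ outside a very unlikely event. The backward tracing argument below is taken from Tikhomirov [9], and the use of sumset growth goes back to Halász [18].

**Lemma 5.** *For every $M\ge1$ there are $a_0,C_0>0$, depending only on $M$ and $\varepsilon$, such that for $a\le a_0$,*

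$$\mathbb P\Big(\rho(\mathbf w)>C_0\,a\sqrt{\log R/R}\Big)\le2^{-MR}.$$

*Proof.* For a finitely supported function $g:\mathbb R\to[0,\infty)$, let

$$A_ig(x)=\tfrac12\big(g(x+w_i)+g(x-w_i)\big).$$

Norms of such functions refer to counting measure, and $A_i$ does not increase them. With $\mu_i=A_i\cdots A_1\mathbf 1_{\{0\}}$, we have $\rho(\mathbf w)=\|\mu_R\|_\infty$. Let $\Lambda\geq 2$ be a constant to be chosen, and put $a_0=1/\Lambda$.

We start with a decay estimate. Suppose $g_0$ is fixed, $\|g_0\|_1\le\sigma$ and $g_i=A_ig_{i-1}$. Then for $0\le j\le\ell\le R$,

$$\mathbb P\big(\|g_\ell\|_\infty>\Lambda\sigma a+2^{j-\ell}\|g_0\|_\infty\big)\le8^R\Lambda^{-j}.\tag{4}$$

To see this, put $t=\Lambda\sigma a$. Each $g_i$ exceeds $t$ at no more than $1/(\Lambda a)\le2^R$ points. Suppose $g_\ell(x_\ell)>t+2^{j-\ell}\|g_0\|_\infty$. Going backwards, choose $e_i\in\{\pm1\}$ so that $x_{i-1}=x_i+e_iw_i$ maximizes $g_{i-1}$ over the two points $x_i\pm w_i$. In passing from $i$ to $i-1$, the excess $g_i(x_i)-t$ does not decrease, and it at least doubles unless

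$$g_{i-1}(x_{i-1}-2e_iw_i)>t.\tag{5}$$

The excess is at most $\|g_0\|_\infty$, so (5) holds for at least $j$ indices. Since $g_0(x_0)>t$, there are at most $8^R$ choices for $x_0$, the signs, and $j$ such indices. Once these are fixed, $x_{i-1}$ and $g_{i-1}$ are determined by $w_1,\dots,w_{i-1}$. Each instance of (5) then has conditional probability at most $1/\Lambda$. This proves (4).

Now let $h=2\lfloor\varepsilon R/8\rfloor$, and expose $\mathbf w$ in three blocks of lengths $R-2h$, $h$ and $h$.

*First block.* We have $2^{3h-R}\le b\le a$. By (4) with $\sigma=1$ and $j=h$, the bound $\|\mu_{R-2h}\|_\infty\le2\Lambda a$ fails with probability at most $8^R\Lambda^{-h}$. Assume that it holds.

*Second block.* Put

$$K=\big\lfloor\sqrt{h/(32\log R)}\big\rfloor,\qquad\tau=2\Lambda a/K,\qquad F_i=(\mu_i-\tau)_+.$$

The support of $F_i$ has at most $1/\tau$ points, so $\|F_i\|_1^2\le\|F_i\|_2^2/\tau$. Suppose $F=F_{i-1}$ is nonzero, and let $D(u)=\|F(\cdot+u)-F\|_2/\|F\|_2$. By convexity $F_i\le A_iF$, and the parallelogram law gives

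$$\|F_i\|_2^2\le\big(1-D(2w_i)^2/4\big)\|F\|_2^2.$$

If $D(u)\le1$, then $\langle F(\cdot+u),F\rangle\ge\|F\|_2^2/2$. These inner products sum over $u$ to $\|F\|_1^2$, so at most $2/\tau$ values of $u$ have $D(u)\le1$.

Let $\Gamma=\{u:D(u)\le1/K\}$. As $D$ is subadditive, $D\le1$ on the $K$-fold sumset of $\Gamma$. In $\mathbb R$, that sumset has at least $K(|\Gamma|-1)+1$ elements. Hence $|\Gamma|\le1+1/(\Lambda a)$, and $2w_i\in\Gamma$ has conditional probability at most $2/\Lambda$.

Except with probability $2^h(2/\Lambda)^{h/2}$, at least $h/2$ steps of this block therefore satisfy $\|F_i\|_2^2\le(1-1/(4K^2))\|F_{i-1}\|_2^2$. Steps with $F_{i-1}=0$ satisfy this automatically. Since $\|F_{R-2h}\|_2^2\le2\Lambda a$, we then have

$$\|F_{R-h}\|_1^2\le\tau^{-1}\,2\Lambda a\,e^{-h/(8K^2)}\le KR^{-4}\le R^{-2}.$$

*Third block.* Apply (4) to the last $h$ coordinates, with $g_0=F_{R-h}$, $\sigma=1/R$ and $j=h/2$. Since $\mu_{R-h}\le\tau+F_{R-h}$, except with probability $8^R\Lambda^{-h/2}$ we obtain

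$$\|\mu_R\|_\infty\le\tau+\Lambda a/R+2^{1-h/2}\Lambda a\le2\tau.$$

The total failure probability is at most $3\cdot8^R\Lambda^{-h/2}$, which is at most $2^{-MR}$ for a large enough $\Lambda=\Lambda(M,\varepsilon)$. Finally, $2\tau\le C_0a\sqrt{\log R/R}$ for a suitable $C_0$. ∎

Together, the last two lemmas give the contraction that drives the proof.

**Lemma 6.** *There is $C_1=C_1(\varepsilon)$ such that, with $\lambda=C_1\sqrt{\log R/R}$,*

$$\mathbb E\,\rho(\mathbf w)\le\lambda a\qquad\text{and}\qquad\mathbb E\,\rho(\mathbf w)^m\le a^m/4.$$

*Proof.* Put $U=\rho(\mathbf w)/a$ and $E=\{U>\lambda/2\}$. Since $U\le1+U^m$, it suffices to show that $\mathbb P(E)$ and $\mathbb E[U^m;E]$ are both at most $2^{-\varepsilon R/2}$. Take $a_0$ and $C_0$ from Lemma 5 with $M=12/\varepsilon$, and let $C_1\ge2C_0$.

Suppose $a\le a_0$. Then $\mathbb P(E)\le2^{-MR}$, and integrating Lemma 4 gives $\mathbb E\,U^{r-1}\le1+R5^R\le6^R$. As $1-m/(r-1)\ge\varepsilon/3$, Hölder's inequality yields

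$$\mathbb E[U^m;E]\le6^R\,\mathbb P(E)^{\varepsilon/3}\le2^{-R}.$$

Suppose $a>a_0$. Choose $\gamma>0$ with $\mathrm{Ent}(\gamma)+\gamma\le\varepsilon/2$. If $\mathbf w$ has at least $\gamma R$ nonzero coordinates, Erdős' theorem gives $U\le a_0^{-1}(\gamma R)^{-1/2}\le\lambda/2$. Hence

$$\mathbb P(E)\le2^{\mathrm{Ent}(\gamma)R}a^{(1-\gamma)R}\le2^{-\varepsilon R/2}a^m.$$

Both bounds follow because $U\le1/a$. ∎

*Proof of Theorem 2.* Choose the indices in (1) so that $\mathbf v_0=\mathcal X_{i_1^*,\dots,i_N^*}\ne0$. Define

$$a_n=\max(b,\rho(\mathbf v_n)),\qquad E_n=\{\mathbf v_0,\dots,\mathbf v_n\text{ are all nonzero}\},\qquad z_n=\mathbb E[a_n^m\mid E_n].$$

On $E_n$ we have $a_n\le1/2$, so $z_n\le2^{-m}$.

Let $1\le n\le N-1$, and condition on the first $n-1$ cores. On $E_{n-1}$, the vector $\mathbf v_n$ vanishes with probability at most $a_{n-1}^R\le a_{n-1}^m$. Moreover, Lemma 6 bounds the conditional expectation of $a_n^m$ by $a_{n-1}^m/4+b^m$. Therefore

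$$\mathbb P(E_n\mid E_{n-1})\ge1-z_{n-1},\qquad z_n\le\frac{z_{n-1}/4+b^m}{1-z_{n-1}}\le\frac{z_{n-1}}2+2b^m.$$

It follows that $z_n\le2^{-n-m}+4b^m$. With $\Delta=2^{1-m}+4Nb^m$, we obtain

$$\mathbb P(E_{N-1})\ge\prod_{n=0}^{N-2}(1-z_n)\ge\max(1-\Delta,\,e^{-2\Delta}).$$

Lemma 6 also gives $\mathbb E[a_n;E_n]\le\lambda\,\mathbb E[a_{n-1};E_{n-1}]+b$, so $\mathbb E[a_{N-1};E_{N-1}]\le\lambda^{N-1}+2b$. Given the first $N-1$ cores, the scalar $\mathbf v_N$ is $a_{N-1}$-spread. Hence

$$\mathbb P(\langle\mathcal T,\mathcal X\rangle=y)\le\lambda^{N-1}+2b+\Delta,\qquad\mathbb P(\langle\mathcal T,\mathcal X\rangle\ne y)\ge\tfrac12e^{-2\Delta}.$$

Since $b^m\le2^{-(1-2\varepsilon)R^2+R}$, these imply the stated bounds with $3\varepsilon$ in place of $\varepsilon$. ∎

**Corollary 7.** *Fix $\varepsilon\in(0,1)$ and suppose all $d_n\ge2$.*

(i) *Let $N\to\infty$. If $R\ge(1+\varepsilon)\sqrt{\log_2N}$, then $\mathbb P(f(\mathcal X)=0)\to0$ uniformly over $\mathcal X\ne0$, even for $k=1$. If $R\le(1-\varepsilon)\sqrt{\log_2N}$ and $k\le\exp(N^\varepsilon)$, then $\mathbb P(f(\mathcal X_0)=0)\to1$.*

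(ii) *Let $R\to\infty$ through even values, and let $\mathbf M_1,\mathbf M_2,\dots$ be independent random $R\times R$ sign matrices. With probability tending to one, the least $n$ with $\mathbf M_1\cdots\mathbf M_n=0$ lies between $2^{(1-\varepsilon)R^2}$ and $2^{(1+\varepsilon)R^2}$.*

*Proof.* (i) The first claim is Theorem 2 with a sufficiently small parameter. For the second, Proposition 1 gives $\mathbb P(f(\mathcal X_0)\ne0)\le k\exp(-N^{2\varepsilon-\varepsilon^2})$.

(ii) Each entry of a tensor train of order $n+2$ has the form $\mathbf u^{\mathsf T}\mathbf M_1\cdots\mathbf M_n\mathbf u'$. Theorem 2 with parameter $\varepsilon/2$ thus gives the lower bound. For the upper bound we use the example in [8]: two consecutive factors multiply to zero if the first is all ones and every column of the second sums to zero. This has probability at least $2^{-R^2}(R+1)^{-R}$, independently for disjoint pairs of factors. ∎

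Theorem 2 also applies to subspaces. Let $\alpha$ be the right side of its first inequality. Each new row fails to reduce a nonzero kernel with probability at most $\alpha$. The projection with $k$ rows is therefore injective on any fixed $k$-dimensional subspace with probability at least $1-k\alpha$.

### 3.3 Size of the Measurements

With Gaussian cores and a rank-one input of unit norm, $\langle\mathcal T,\mathcal X\rangle^2$ is a product of independent variables: one $\chi_1^2$ and $N-1$ copies of $\chi^2_R/R$. Its typical size is $e^{-(1+o(1))N/R}$ when $R$ and $N/R$ are large. We show that Rademacher cores do at least as well on every input, essentially up to the threshold.

**Theorem 8.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $R_*$ such that, if $R\ge R_*$ and $N,d_1,\dots,d_N\le2^{(1-\varepsilon)R^2}$, then every $\mathcal X$ satisfies*

$$\mathbb P\Big(\langle\mathcal T,\mathcal X\rangle^2\ge c\,e^{-(1+\varepsilon)N/R}\,\|\mathcal X\|_F^2\Big)\ge1-\varepsilon.$$

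We keep the conventions of Section 3.2. The first lemma transfers Lemma 6 from points to intervals. The second rules out a very large loss at a single core.

**Lemma 9.** *Let $\Theta=(2R)^{4R+1}$, $\delta>0$ and $\mathbf v,\mathbf s\in\mathbb R^R$. If $\rho_\delta(\mathbf v)\le a$ and $b\le a\le1/2$, then a random $R\times R$ sign matrix $\mathbf M$ satisfies $\mathbb E\,\rho_{\delta/\Theta}(\mathbf M\mathbf v+\mathbf s)^m\le a^m/4$.*

*Proof.* For fixed sign vectors $\boldsymbol\xi,\boldsymbol\xi'$ and a fixed sign matrix $\mathbf M$, the expression $\langle\boldsymbol\xi-\boldsymbol\xi',\mathbf M\mathbf v+\mathbf s\rangle$ is a linear form in $(\mathbf v,\mathbf s)\in\mathbb R^{2R}$. Its coefficients are integers of modulus at most $2R$.

Consider all such forms whose value at $(\mathbf v,\mathbf s)$ has modulus at most $\delta/\Theta$. Apply Cramer's rule to a maximal independent subfamily. It gives a point $(\mathbf v',\mathbf s')$ at which all these forms vanish, within $\ell^\infty$ distance $(2R)^{4R}\delta/\Theta=\delta/(2R)$ of $(\mathbf v,\mathbf s)$.

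The distance bound gives $\rho(\mathbf v')\le\rho_\delta(\mathbf v)$. The vanishing of the forms gives $\rho_{\delta/\Theta}(\mathbf M\mathbf v+\mathbf s)\le\rho(\mathbf M\mathbf v'+\mathbf s')$ for every $\mathbf M$. Now apply Lemma 6 to $\mathbf M\mathbf v'+\mathbf s'$. ∎

**Lemma 10.** *If all mode sizes are at most $d=2^{R^2}$ and $R^4<n<N$, then*

$$\mathbb P\big(\|\mathbf Y_n\|_F<e^{-R^7}\|\mathbf Y_{n-1}\|_F\big)\le8^Rb^m.$$

*Proof.* Contract modes $n+1,\dots,N$ of $\mathcal X$ with an independent standard Gaussian tensor, and call the new partial contractions $\mathbf Y'_l$. For fixed cores, the Paley–Zygmund and Markov inequalities show that, with probability at least $1/12-1/24$,

$$\|\mathbf Y'_{n-1}\|_F^2\ge\tfrac12\|\mathbf Y_{n-1}\|_F^2\qquad\text{and}\qquad\|\mathbf Y'_n\|_F^2\le24\|\mathbf Y_n\|_F^2.$$

It therefore suffices to assume $d_{n+1}=\dots=d_N=1$ and to bound the probability of $\|\mathbf Y_n\|_F<7e^{-R^7}\|\mathbf Y_{n-1}\|_F$ by $8^Rb^m/24$.

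Let $L=R^2$. At each time $u\in\{n-L^2,n-L^2+L,\dots,n-L\}$ with $\mathbf Y_u\ne0$, start a *run* as follows. Choose a column $\mathbf v_u$ of $\mathbf Y_u$ containing an entry of largest modulus. Its indices define $\mathbf v_u,\dots,\mathbf v_n=\mathbf Y_n$ as in (1). Put

$$\delta_l=\|\mathbf v_u\|_\infty\Theta^{u-l},\qquad a_l=\max(b,\rho_{\delta_l}(\mathbf v_l)).$$

The run is *alive* at time $l$ if $a_u,\dots,a_l\le1/2$. In particular, it is alive at time $u$. If it is alive at time $l$, iterating Lemma 9 gives, for $l<l'\le n$,

$$\mathbb E\big[a_{l'}^m;\text{ alive at }l'-1\,\big|\,\text{first }l\text{ cores}\big]\le4^{l-l'}a_l^m+2b^m.\tag{6}$$

Call the run *successful* if it is alive at time $u+L$ and $a_{u+L}\le2b$. By (6) and Markov's inequality, the conditional probability of failure is at most

$$\sum_{i\ge1}4^{-i}+2L(2b)^m+\frac{4^{-L}+2b^m}{(2b)^m}\le\frac12.$$

Success is decided by the time the next run starts. Thus all $L$ runs start and fail with probability at most $2^{-L}\le b^m$. By (6) again, a successful run dies by time $n$ with probability at most $3L^2(4b)^m$. Outside an event of probability $b^m+3L^3(4b)^m\le8^Rb^m/24$, either $\mathbf Y_{n-1}=0$ or some run is alive at time $n$.

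In the first case there is nothing to prove. In the second, $\rho_{\delta_n}(\mathbf v_n)<1$ forces $2\|\mathbf v_n\|_1>\delta_n$. The matrix $\mathbf Y_u$ has at most $Rd^{L^2}$ entries, and each core multiplies Frobenius norms by at most $R\sqrt d$. Hence

$$\|\mathbf Y_n\|_F\ge(2R)^{-1}(\Theta Rd)^{-L^2}\|\mathbf Y_{n-1}\|_F\ge7e^{-R^7}\|\mathbf Y_{n-1}\|_F.\qquad∎$$

*Proof of Theorem 8.* We prove the statement with $3\varepsilon$ in place of $\varepsilon$, and we may assume $\|\mathcal X\|_F=1$. For $n\in[N-1]$, let

$$x_n=\frac{\|\mathbf Y_n\|_F^2}{R\,\|\mathbf Y_{n-1}\|_F^2},$$

with $x_n=1$ if $\mathbf Y_{n-1}=0$. Given the earlier cores, $x_n$ is an average of $R$ independent nonnegative variables with mean $1$. By the fourth-moment Khintchine inequality, each has second moment at most $3$. So $x_n$ has conditional variance at most $2/R$. The lower-tail bound for nonnegative sums also gives $\mathbb P(x_n<1-\kappa)\le e^{-\kappa^2R/6}$ for $\kappa\in(0,1)$.

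Put $\theta=\varepsilon/2$, and choose $\kappa>0$ with $(1+\theta)(1-\kappa)^{-\theta-2}\le1+\varepsilon$. Let $\tilde x_n=\max(x_n,1-\kappa)$. Then

$$\tilde x_n^{-\theta}\le1-\theta(x_n-1)+\tfrac12\theta(1+\varepsilon)(x_n-1)^2.$$

For $x_n\ge1-\kappa$ this is Taylor's theorem. It extends to smaller $x_n$ because the right side is decreasing on $[0,1]$. Hence $\mathbb E\prod_n\tilde x_n^{-\theta}\le e^{\theta(1+\varepsilon)N/R}$, and with probability at least $1-\varepsilon$,

$$\prod_n\tilde x_n\ge\varepsilon^{1/\theta}e^{-(1+\varepsilon)N/R}.$$

By Markov's inequality, with probability $1-o(1)$ at most $\varepsilon N/R^9$ indices have $x_n\ne\tilde x_n$. Also with probability $1-o(1)$, every $x_n$ is at least $e^{-R^8}$. This follows from the lower-tail bound for $n\le R^4$, and from Lemma 10 for larger $n$, since $N8^Rb^m=o(1)$. On these events,

$$\prod_nx_n\ge e^{-\varepsilon N/R}\prod_n\tilde x_n.$$

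Finally, $\langle\mathcal T,\mathcal X\rangle^2=S^2\prod_nx_n$, where $S$ is a random signed sum of the entries of $\mathbf Y_{N-1}/\|\mathbf Y_{N-1}\|_F$. Given the first $N-2$ cores, the fourth powers of the entries of $\mathbf Y_{N-1}$ have expected sum at most $3R\|\mathbf Y_{N-2}\|_F^4$. Moreover, $x_{N-1}\ge1-\kappa$ with probability $1-o(1)$. So with probability $1-o(1)$, the largest coefficient of $S$ is $o(1)$. The Berry–Esseen theorem then gives $\mathbb P(|S|<\varepsilon)\le\varepsilon+o(1)$. The theorem follows with $c=\varepsilon^{2+1/\theta}$. ∎

## 4 Conclusion

We determined the worst-case probability that a Rademacher tensor train annihilates its input, up to factors $1+o(1)$ in the exponents. Sign cores can replace Gaussian cores for detecting a tensor once the rank exceeds $(1+\varepsilon)\sqrt{\log_2N}$. Below $(1-\varepsilon)\sqrt{\log_2N}$ they cannot, and for large modes this remains true however the signs are drawn.

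Two questions remain open. The first is the width of the threshold window, since our bounds are asymptotic and give no useful constants at small ranks. The second is how the rank of a product of sign matrices decreases between its first singular factor, at time $2^{(1+o(1))R}$, and time $2^{(1+o(1))R^2}$.
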